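\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Catcher-Evader Games:\\ A Simpler Analysis of the Equilibrium Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Catcher-evader games generalize Bayesian security games. Li, Conitzer, and Korzhyk gave an algorithm that finds a Nash equilibrium of such a game, with $n$ evaders and $m$ sites, within $2m+4m3^{nm}$ iterations. In this paper, we give a simpler proof of their theorem, for the same algorithm and with no nondegeneracy assumption. We read the algorithm as solving its subproblems exactly and scanning the sites in a fixed order, and we show that it can run forever if the order may vary. The proof rests on the fact that the catcher's coverage of a site never decreases, and must regularly land on one of finitely many values determined by the game. It also gives a smaller bound on the number of iterations, which is polynomial when either $n$ or $m$ is constant.
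\end{abstract}

\section{Introduction}

In a security game, a defender spreads limited resources over a set of targets and an attacker decides where to strike~\cite{Kiekintveld09}. When the attacker's preferences are known and each resource covers one target, a Nash equilibrium can be found in polynomial time, even if the attacker has several resources~\cite{Korzhyk11}. Uncertainty about the attacker is harder to handle. Whether the Bayesian problem can be solved in polynomial time was still posed as open in October 2026~\cite{Conitzer26}.

Li, Conitzer, and Korzhyk~\cite{Li16} studied this problem in the wider class of {\em catcher-evader} games. Their algorithm hands the catcher her resources gradually and uses network flows to keep the players in equilibrium. Their main algorithmic result (Theorem~5 of the full version) is that it finds a Nash equilibrium within $2m+4m3^{nm}$ iterations, for $n$ evaders and $m$ sites. We know of no other proof of this theorem. Theirs takes seven lemmas, and the difficulty lies in the last. That lemma gives every evader--site pair one of three labels and argues that a labeling cannot recur while the catcher's best unfilled sites stay the same. To do so, it first argues that the labeling determines the outcome of a max-flow step. It then builds two auxiliary networks, one with infinite costs, and follows a lexicographic potential made of a flow cost and a vector of distances.

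In this paper, we replace that argument. Each indifference of an evader is a linear equation in two variables. A path of such equations that ends at an empty or full site determines the catcher's coverage of its first site. So does a path that runs into a newly closed cycle. We show that among any $nm+1$ increases of coverage, one ends in such a configuration or ends the algorithm. Coverage never decreases, so no configuration can be used twice.

This approach has three benefits.
(1)~It never compares flows, flow costs, or distances from different iterations, so the labelings, the auxiliary networks, and the potential all disappear.
(2)~It treats sites and evaders alike, so that one inequality covers both of an evader's best-response conditions.
(3)~Paths and cycles in a bipartite graph are short when one side is small, so the number of iterations is polynomial when $n$ or $m$ is constant.

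The algorithm is that of~\cite{Li16}. Our Lemmas~\ref{lem:rebalance}--\ref{lem:reroute} prove from scratch what we need about its individual steps; their ideas are largely those of Lemmas~2--6 there. The new part is Section~\ref{sec:count}. Reading the value of a variable off paths and cycles is a classical technique for linear systems with two variables per inequality~\cite{Shostak81}. Raising prices along a tree grown from a fixed root is familiar from matching markets with piecewise linear utilities~\cite{Alkan90,Dutting15,Balkanski24}. We use no theorem from these papers.

\section{Notation}

A catcher-evader game (CE game) has a catcher $0$, evaders $1,\dots,n$, and a set $\Psi$ of $m$ sites. Player $i$ chooses amounts $x_{i,\psi}\in[0,\ell_{i,\psi}]$ with $\sum_\psi x_{i,\psi}=r_i$, where $0\le r_i\le\sum_\psi\ell_{i,\psi}$. Evaders with $r_i=0$ play no role and are discarded. Let $x_{\Sigma,\psi}=\sum_{i\ge1}x_{i,\psi}$. Up to terms that she cannot influence, player $i$ receives $\sum_\psi\mu_{i,\psi}x_{i,\psi}$, where
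\[
\mu_{0,\psi}=b_{0,\psi}+d_{0,\psi}x_{\Sigma,\psi},
\qquad
\mu_{i,\psi}=b_{i,\psi}+d_{i,\psi}x_{0,\psi}\quad(i\ge1),
\]
and $d_{0,\psi}>0>d_{i,\psi}$. From now on, $i$ denotes an evader. A site is {\em full} if $x_{0,\psi}=\ell_{0,\psi}$. The players' {\em thresholds} are
\[
\theta_0=\max\{\mu_{0,\psi}:\psi\text{ is not full}\},
\qquad
\theta_i=\min\{\mu_{i,\psi}:x_{i,\psi}>0\},
\]
with $\max\emptyset=-\infty$. A player is best-responding if she is at her limit on every site above her threshold and puts nothing on any site below it.

\paragraph{The catcher's condition.}
Let $B$ be the set of non-full sites with $\mu_{0,\psi}=\theta_0$, and let $L$ be the set of all sites with $\mu_{0,\psi}<\theta_0$. Sites above $\theta_0$ are full by definition, so the catcher's condition is
\begin{equation}\tag{C}\label{eq:C}
x_{0,\psi}=0\quad\text{for all }\psi\in L.
\end{equation}
It implies that $x_{0,\psi}\in\{0,\ell_{0,\psi}\}$ for every $\psi\notin B$.

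\paragraph{The evaders' condition.}
Evaders and sites are {\em nodes}, and the $nm$ evader--site pairs are {\em edges}. There is an {\em arc} $i\to\psi$ if $x_{i,\psi}<\ell_{i,\psi}$, and an arc $\psi\to i$ if $x_{i,\psi}>0$. {\em Pushing} along the former increases $x_{i,\psi}$, and pushing along the latter decreases it. The {\em heights} of the nodes are
\[
h_\psi=x_{0,\psi},\qquad h_i=-\theta_i .
\]
Let $f_{\psi i}(t)=-b_{i,\psi}-d_{i,\psi}t$, and let $f_{i\psi}$ be its inverse. Each $f_{uv}$ is affine, with slope $\alpha_{uv}>0$. Since $f_{\psi i}(h_\psi)=-\mu_{i,\psi}$, the evaders' condition is
\begin{equation}\tag{E}\label{eq:E}
h_v\ge f_{uv}(h_u)\quad\text{for every arc }u\to v.
\end{equation}
The {\em equation} of an edge $uv$ is $h_v=f_{uv}(h_u)$. In either orientation, it says $\mu_{i,\psi}=\theta_i$. An edge is {\em active} if its equation holds. Let $G$ be the directed graph of the arcs on active edges, in which $u\to v$ has cost $-\log\alpha_{uv}$. By the definition of $\theta_i$, some arc of $G$ enters every evader.

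Table~\ref{tab:symbols} collects the symbols used most often.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l}
 & Meaning\\\hline
$B$ & The catcher's best non-full sites ($\hat B_0$ in~\cite{Li16})\\
$L$ & The sites below the catcher's threshold\\
$h_v$ & Height: $x_{0,\psi}$ for a site, $-\theta_i$ for an evader\\
$f_{uv},\ \alpha_{uv}$ & The increasing affine map from $u$ to $v$, and its slope\\
$G$ & The directed graph of arcs on active edges
\end{tabular}
\caption{Symbols used in the analysis.}\label{tab:symbols}
\end{table}

\section{Computing Nash Equilibrium}

We first state the algorithm and check that it maintains \eqref{eq:C} and \eqref{eq:E}. We then count its iterations.

\subsection{Algorithm}

The following is Algorithm~1 of~\cite{Li16}. Its three steps are Algorithms~2, 3, and~4 there, with the min-cost flow and max-flow computations described by the problems they solve.

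\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Set $x_{0,\psi}=0$ for all $\psi$, and let each evader $i$ fill sites in decreasing order of $b_{i,\psi}$. While $\sum_\psi x_{0,\psi}<r_0$, perform the following iteration.
\begin{enumerate}
\item {\sc Rebalance.} Change the evaders' amounts on active edges so as to minimize $\sum_{i,\psi}x_{i,\psi}\log(-d_{i,\psi})$, respecting the limits and keeping every evader's total and every $x_{\Sigma,\psi}$ fixed.

\item {\sc Raise.} The {\em root} $\rho$ is the first site of $B$ from which no site outside $B$ is reachable in $G$. If there is no such site, the iteration {\em fails} and we go to step~3. Otherwise it {\em succeeds}, and its {\em reach} $R$ is the set of nodes reachable from $\rho$. Let $\gamma_v=e^{-\mathrm{dist}_G(\rho,v)}$ for $v\in R$, and $\gamma_v=0$ for $v\notin R$. Add $\Delta\gamma_\psi$ to each $x_{0,\psi}$, for the least $\Delta>0$ at which
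\begin{itemize}
\item the catcher's total reaches $r_0$, or
\item a site of $R$ becomes full, or
\item $h+\Delta\gamma$ satisfies the equation of a currently inactive edge.
\end{itemize}

\item {\sc Reroute} (only after a failure). Change the evaders' amounts on active edges, respecting the limits and keeping every evader's total fixed, so that $\mu_{0,\psi}$ becomes $\theta_0-\Delta$ on $B$, does not decrease outside $B$, and ends at most $\theta_0-\Delta$ on $L$. Use the largest $\Delta\ge0$ for which this is possible.
\end{enumerate}
\hrule\medskip

Steps~1 and~3 are bounded linear programs in which doing nothing is feasible. As in the analysis of~\cite{Li16}, they are solved exactly, and any optimal solution may be used. ``First'' refers to an arbitrary order of the sites that is fixed for the whole run. The pseudocode in~\cite{Li16} loops over $B$ without naming an order; Section~\ref{sec:order} shows that the theorem would be false if that order could vary freely.

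Conditions \eqref{eq:C} and \eqref{eq:E} hold initially. Each of the next three lemmas assumes that they hold before the step in question.

\begin{lemma}\label{lem:rebalance}
{\sc Rebalance} preserves $h$, $B$, $L$, \eqref{eq:C}, \eqref{eq:E}, and reachability in $G$. Afterwards, $G$ has no negative cycle.
\end{lemma}

\begin{proof}
No $\mu_{i,\psi}$ changes, and each evader keeps a positive total on its active edges. Hence $h$ is unchanged. New arcs lie on active edges, so \eqref{eq:E} still holds. No $x_{0,\psi}$ or $\mu_{0,\psi}$ changes, so $B$, $L$, and \eqref{eq:C} are unaffected. There is no negative cycle afterwards, because pushing around one would lower the objective.

For a set $S$ of nodes, view the amounts on active edges as flow from evaders to sites. No arc of $G$ leaves $S$ exactly when the net flow out of $S$ equals the sum of the limits of the active edges from evaders in $S$ to sites outside $S$. The net flow depends only on the totals at the nodes, which are fixed. So the sets that no arc leaves stay the same, and therefore so does reachability.
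\end{proof}

Thus the distances in {\sc Raise} are well defined, and $G$ contains a shortest-path tree $T$ from $\rho$ that spans $R$.

\begin{lemma}\label{lem:raise}
{\sc Raise} changes the heights to $h+\Delta\gamma$ and keeps $T$ in $G$. It preserves \eqref{eq:C} and \eqref{eq:E}, and adds no site to $L$.
\end{lemma}

\begin{proof}
The arcs do not change. As we move from $h$ to $h+\Delta\gamma$, the slack $h_v-f_{uv}(h_u)$ of an arc changes at rate $\gamma_v-\alpha_{uv}\gamma_u$. By the triangle inequality this rate is nonnegative on $G$, and it is zero on $T$. Every other arc starts with positive slack, which by the choice of $\Delta$ does not become negative. So $h+\Delta\gamma$ satisfies \eqref{eq:E}.

Moreover, every evader $i$ keeps an entering arc of zero slack. If $i\in R$, take the one in $T$. If $i\notin R$, take any arc of $G$ entering $i$; both of its ends are outside $R$ and do not move. Hence $-(h_i+\Delta\gamma_i)$ is indeed the new $\theta_i$.

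Finally, no $\mu_{0,\psi}$ changes and $\theta_0$ cannot increase, so $L$ gains no site. Resources are added only on $B$, so \eqref{eq:C} still holds.
\end{proof}

\begin{lemma}\label{lem:reroute}
{\sc Reroute} preserves $h$, \eqref{eq:C}, and \eqref{eq:E}, and adds no site to $L$. Unless it removes a site from $L$, the next iteration succeeds.
\end{lemma}

\begin{proof}
The heights and \eqref{eq:E} are preserved as in Lemma~\ref{lem:rebalance}. The catcher has resources left, so $B\ne\emptyset$. All non-full sites lie in $B\cup L$, so her new threshold is $\theta_0-\Delta$. No site outside $L$ ends below this value. Hence $L$ gains no site, and \eqref{eq:C} still holds.

Suppose that $L$ is unchanged. Then $B$ is unchanged too, and the constraints on $L$ in step~3 hold strictly. If the next iteration fails, then by Lemma~\ref{lem:rebalance} every $\psi\in B$ already has a path in $G$ to a site outside $B$. For a small $\varepsilon>0$, push $\varepsilon/d_{0,\psi}$ along one such path for each $\psi\in B$. This makes $\Delta+\varepsilon$ feasible in step~3, contradicting the choice of $\Delta$.
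\end{proof}

\subsection{Counting Iterations}\label{sec:count}

Paths are simple and may have length zero. A {\em lasso} at a site $\rho$ is an undirected cycle together with a path from $\rho$ that meets the cycle exactly in its last node. Regard the heights as real unknowns. A system of equations {\em forces} $h_\rho=t$ if it is solvable and all its solutions have $h_\rho=t$. We call $t$ {\em critical} for $\rho$ if $h_\rho=t$ is forced by
\begin{itemize}
\item the equations of a path from $\rho$ to a site $\psi$, together with one of $h_\psi=0$ and $h_\psi=\ell_{0,\psi}$; or
\item the equations of a lasso at $\rho$.
\end{itemize}
Here any of the $nm$ edges may be used, so the critical values depend only on the game.

In a path or lasso, all degrees are at most $2$, except for at most one node of degree $3$. Summing the degrees on the smaller side of the bipartition shows that it has at most $2\min(n,m)+1$ edges. Let $M$ be the number of edge sets of at most this size, so that
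\begin{equation}\label{eq:M}
M\le\min\bigl\{\,2^{nm},\ (nm+1)^{2\min(n,m)+1}\bigr\}.
\end{equation}
For a given site, each edge set yields at most two critical values, and the path of length zero yields the value $0$. So {\em each site has at most $2M-1$ positive critical values}.

\begin{lemma}\label{lem:key}
Suppose that a {\sc Raise} with root $\rho$ and reach $R$ leaves the catcher's total below $r_0$, and that the new height of $\rho$ is not critical. Then:
\begin{enumerate}
\item[(a)] the next iteration succeeds, with root $\rho$ and a reach that contains $R$;
\item[(b)] an edge with exactly one end in $R$ has just become active.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After the step, $\rho$ reaches no site $\psi$ with $h_\psi\in\{0,\ell_{0,\psi}\}$, since the path to it would make $h_\rho$ critical. It still reaches all of $R$ through $T$. So no site has become full, and $B$ is unchanged. By \eqref{eq:C}, every site that $\rho$ now reaches is in $B$.

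Each site of $B$ that precedes $\rho$ had a path to a site outside $B$. This path avoided $R$, as otherwise $\rho$ would have reached its end. Its heights have therefore not moved, and it is still in $G$. Since {\sc Rebalance} preserves reachability, (a) follows.

(b) The first two stopping conditions did not occur, so an inactive edge $uv$ became active. Only heights in $R$ moved, so it has an end in $R$. Suppose that both ends are in $R$. Then $uv$ and the paths of $T$ from $\rho$ to $u$ and $v$ form a lasso at $\rho$. The equations of these two paths hold both before and after the step, and they express $h_u$ and $h_v$ as affine functions of $h_\rho$. Substituting them into the equation of $uv$ gives an affine equation in $h_\rho$ alone. It is false at the old height of $\rho$ and true at the new one, so the new height is its only solution. That height is therefore critical, a contradiction.
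\end{proof}

We can now prove the theorem of~\cite{Li16}, with a smaller bound.

\begin{theorem}\label{thm:main}
For every CE game with $n$ evaders and $m$ sites, and every fixed order of the sites, Algorithm~1 returns a Nash equilibrium after at most
\[
m+2m(nm+2)M
\]
iterations, where $M$ satisfies~\eqref{eq:M}. This number is less than $2m+4m3^{nm}$, and it is polynomial in $n$ and $m$ when either is bounded by a constant.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:rebalance}--\ref{lem:reroute}, \eqref{eq:C} and \eqref{eq:E} always hold. So the profile is a Nash equilibrium once the catcher's total reaches $r_0$. By the same lemmas, heights change only in {\sc Raise}, where those in the reach strictly increase and the others stay fixed.

Divide the successful iterations into {\em blocks}, closing a block whenever the root lands on a critical height or the algorithm stops. A site lands on each of its positive critical values at most once. So at most $m(2M-1)+1\le2mM$ blocks are closed.

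By Lemma~\ref{lem:key}(a), a block consists of consecutive iterations whose reaches never shrink. By Lemma~\ref{lem:key}(b), each iteration that does not close the block activates an edge with exactly one end in its reach. No edge plays this role twice in a block: from the first occasion to the second, its inner end would rise while its outer end stayed fixed, so its equation could not hold both times. Hence every block closes within $nm+1$ iterations.

At most $m$ failed iterations remove a site from $L$. By Lemma~\ref{lem:reroute}, every other failed iteration immediately precedes a block. The total is therefore at most $m+(nm+2)\cdot2mM$.

Finally, put $k=nm$. The binomial theorem gives $3^k\ge2^k+k2^{k-1}$, so $(k+2)M\le(k+2)2^k\le2\cdot3^k$. The total is thus at most $m+4m3^{nm}$. The last claim follows from the second bound in~\eqref{eq:M}.
\end{proof}

\subsection{The Order of the Sites}\label{sec:order}

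We used the fixed order only in Lemma~\ref{lem:key}(a). The following example, which is not needed for the proof, shows that some such rule is necessary.

Take two sites and two evaders, and write $y_j=x_{0,j}$. The catcher has $r_0=2$, $\ell_{0,j}=2$, $b_{0,j}=0$, and $d_{0,j}=1$. The evaders' resources and limits are all $1$, and
\[
\mu_{i,i}=1-2y_i,\qquad \mu_{i,j}=-y_j\quad(j\ne i).
\]
Evader $i$ starts on site $i$, and its edge to the other site $j$ is active exactly when $y_i=(1+y_j)/2$. As long as $y_1,y_2<1$, the active edges form a forest, so {\sc Rebalance} does nothing. Both sites then stay in $B$, and either can serve as the root. If the scanning order alternates, $y$ runs through
\[
(\tfrac12,0),\quad(\tfrac12,\tfrac34),\quad(\tfrac78,\tfrac34),\quad(\tfrac78,\tfrac{15}{16}),\quad\dots
\]
and the total never reaches $2$. If site $1$ always comes first, the second iteration raises both sites and stops at $(1,1)$. The height $1$ is the critical value forced by the four-edge cycle. Ascending auctions with nonlinear utilities are also known to run forever on some instances~\cite{Alaei10}.

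\section{Future Research}

Theorem~\ref{thm:main} does not settle whether Algorithm~1 needs only polynomially many iterations when $n$ and $m$ both grow. Its proof does show that, up to a polynomial factor, the length of a run is the number of critical heights on which its roots land. A polynomial bound would follow if only few of them could occur in one run. Conversely, any superpolynomial family of instances must take a single site through superpolynomially many critical heights.

\end{document}
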